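# Optimal Discrimination from Positive Examples by Multiple Generalization over Regular Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unions of regular patterns learned from positive examples have been observed to classify protein sequences about as well as hypotheses learned with negative examples. This paper proves a guarantee of this kind without assuming that the data contain any motif. The positive strings, of length $n$, come from an unknown Markov source of fixed order with transition probabilities bounded below, and the negative strings come from any other such source. Our polynomial time algorithm reads one positive example and outputs $\mathrm{poly}(1/\varepsilon)$ extended regular patterns. Their union has both errors at most $\varepsilon$ against every source at distance at least $C\sqrt{\log(1/\varepsilon)/n}$. Up to the constant, no classifier does better, even if it knows both sources. Although the positive data have a single source, the union is essential: with fewer than $1/\varepsilon-1$ patterns, the best distance that can be guaranteed has order $n^{-1/4}$. For a bounded number of patterns, the optimal distance also requires $\Omega(n)$ variables. Finally, a single learned pattern asymptotically separates any stationary ergodic source of full support from every other stationary ergodic source.

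## 1 Introduction

A *multiple generalization* describes a family of sequences by a few patterns, each of which accounts for a part of the family. Arimura, Fujino, Shinohara and Arikawa [2] computed such descriptions for transmembrane domains, using at most $k$ regular patterns with at most $m$ variables each. They found that learning from positive examples could compete with learning from examples of both kinds. They also found that the accuracy was sensitive to $k$ and $m$, and left the choice of these parameters open. This paper determines how accurate such hypotheses can be on random sources, and how large $k$ and $m$ must be to attain that accuracy.

Earlier guarantees assume that the target is itself defined by patterns. For example, Arimura et al. [3] and Uemura and Sato [15] identify bounded unions in the limit over sufficiently large alphabets. Case et al. [7], Angluin et al. [1] and Chen [8] learn restricted regular patterns from labeled random strings. The general theory of proper learning from positive examples [4] also takes the target from the hypothesis space. A transmembrane domain, however, is distinguished largely by its composition. We therefore let the positive strings come from a random source $P$, and ask for one hypothesis that accepts $P$ and rejects every source not too close to $P$.

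Unrestricted statistical tests achieve this at distance of order $n^{-1/2}$ by comparing frequencies with their expected values [5, 13]. Ziv and Merhav [16] classify sources by string matching, and Flajolet et al. [9] analyze the number of occurrences of a gapped pattern. The coin problem [6] asks how well a restricted device can separate two *known* sources. Our hypotheses report only whether some pattern occurs, and they must reject deviations in all directions at once. We know of no earlier determination of their power in this setting.

For a fixed error $\varepsilon$, we show that one pattern reaches distance $n^{-1/4}$, and that fewer than $1/\varepsilon-1$ patterns do no better. Our main result is that $\mathrm{poly}(1/\varepsilon)$ patterns, a number independent of $n$, reach the optimal distance $n^{-1/2}$. Negative examples can therefore improve the distance by at most a constant factor.

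| Pieces | A hypothesis with two stages |
|---|---|
| $A=(0*)^{q}$ | $*\,XY\,XY$ |
| $B=(1*)^{q}$ | $*\,XY\,YX$ |
| $X=(AAB)^N$ | $*\,YX\,XY$ |
| $Y=(BBA)^N$ | $*\,YX\,YX$ |

Table 1: The shape of the construction for a fair coin. Each $*$ is a variable, and $q$ and $N$ have order $\sqrt n$.

Table 1 illustrates the idea. Match $XY$ and $YX$ greedily against the same string. They contain the same symbols, so their expected matching times agree for every coin. For a fair coin, one of them is nearly always waiting for 0 while the other waits for 1. For a slightly biased coin, their periods differ and they drift out of phase. They then often wait for the same symbol, and the advantage of taking the faster one shrinks. Offering this choice in $O(\log(1/\varepsilon))$ consecutive stages turns the change into a reliable decision.

## 2 Multiple Generalizations of Random Strings

In this section, we fix the hypotheses, the sources and the measure of accuracy.

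Let $\Sigma$ be a finite alphabet with $\sharp\Sigma\ge2$. A *regular pattern* with $m$ variables is written $p=w_0*w_1*\cdots*w_m$, where the *blocks* $w_j$ are strings and the *inner blocks* $w_1,\dots,w_{m-1}$ are nonempty. Its language $L(p)$ is obtained by replacing each $*$ independently with a possibly empty string. A *hypothesis* is a finite set $H$ of patterns, and $L(H)$ is the union of their languages.

Following [2, 3], write $H'\sqsubseteq H$ if each member of $H'$ is a substitution instance of a member of $H$. Consider the hypotheses of size at most $k$ in which no member is an instance of another. A *$k$-mmg* of a set $S$ is a $\sqsubseteq$-minimal such hypothesis covering $S$.

Fix $h\ge0$ and $0<\gamma<1/\sharp\Sigma$. Let $\mathcal M$ be the class of stationary Markov sources of order $h$ whose transition probabilities are all at least $\gamma$. It includes the i.i.d. sources with this lower bound. We write $P(w)$ for the probability that $w$ occurs at a given position.

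A *context* is a string of length at most $h$. The context of position $i$ in a string consists of the preceding $\min(h,i-1)$ symbols. For a context $z$ and a symbol $a$, put $P(a|z)=P(za)/P(z)$, which is at least $\gamma$. Define
$$d(P,Q)=\max_{z,a}|P(a|z)-Q(a|z)|.$$
Let $P[H]$ be the probability that a string of length $n$ from $P$ belongs to $L(H)$. Throughout, $0<\varepsilon\le1/4$, and $c,C$ denote positive constants that depend only on $\Sigma,h,\gamma$ and may change from line to line.

**Definition.** A hypothesis $H$ has *resolution $\delta$ at $P$* if $P[H]\ge1-\varepsilon$, and $Q[H]\le\varepsilon$ for every $Q\in\mathcal M$ with $d(P,Q)\ge\delta$.

The following standard bound applies to every classifier, however it was obtained.

**Theorem 1** *Let $P,Q\in\mathcal M$. If a subset of $\Sigma^n$ has probability at least $1-\varepsilon$ under $P$ and at most $\varepsilon$ under $Q$, then $d(P,Q)\ge c\sqrt{\log(1/\varepsilon)/n}$.*

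*Proof.* By the chain rule, the relative entropy between the two laws on $\Sigma^n$ is at most $Cn\,d(P,Q)^2$. By data processing, it is at least $(1-2\varepsilon)\log((1-\varepsilon)/\varepsilon)$. ∎

A string is *unbordered* if no nonempty proper prefix is also a suffix. Two occurrences of an unbordered string never overlap. For each symbol $a$, fix a symbol $\bar a\ne a$. For $j\ge1$, let $U_j$ consist of the strings that begin with some symbol $a$ and contain $\bar a^j$ exactly once, as a suffix.

No member of $U_j$ is a prefix of another. Every member is unbordered. Indeed, a suffix beginning with $a$ contains $\bar a^j$, whereas a proper prefix does not.

## 3 Learning Algorithm

In this section, we present the algorithm and derive the main theorem from a lemma about one stage of matching.

**Theorem 2** *Let $n\ge C\log(1/\varepsilon)$. Given one string of length $n$ from an unknown $P\in\mathcal M$, the algorithm in Figure 1 outputs $k\le\varepsilon^{-C}$ regular patterns in time polynomial in $n$ and $1/\varepsilon$. With probability at least $1-\varepsilon$, each pattern has at most $n$ variables, and the hypothesis has resolution $C\sqrt{\log(1/\varepsilon)/n}$ at $P$.*

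### 3.1 Choosing the blocks

Suppose that a pattern spends a fraction $f_w$ of its matching time under $P$ looking for an unbordered block $w$. Under $Q$, its matching time is multiplied by about $\sum_w f_wP(w)/Q(w)$. We choose the fractions so that $P$ is the fastest source.

**Lemma 3** *There is a finite set $W$ of unbordered strings, depending only on $\Sigma,h,\gamma$, with the following property. For each $P\in\mathcal M$, a linear program of constant size gives weights $f_w\ge f_{\min}$, $w\in W$, with sum 1, where $f_{\min}>0$ is a constant. For every $Q\in\mathcal M$, the numbers $\alpha_w=P(w)/Q(w)$ and $d=d(P,Q)$ satisfy:*

(a) $1+cd^2\le\sum_w f_w\alpha_w\le1+Cd^2$;

(b) $\max_w|\alpha_w-1|\le Cd$ *and* $\max_{w,w'}|\alpha_w-\alpha_{w'}|\ge cd-Cd^2$.

*Proof.* Let $n_w(z,a)$ count the positions of $w$ with context $z$ and symbol $a$, and let $n_w(z)=\sum_an_w(z,a)$. Define a vector $V(w)$ by
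$$V(w)_{z,a}=n_w(z,a)-P(a|z)n_w(z).$$
It has Euclidean norm at most $2|w|$ and lies in the space $\mathcal E=\{\theta:\sum_a\theta_{z,a}=0\text{ for all }z\}$.

Take a unit vector $\theta\in\mathcal E$ and draw $x_1x_2\cdots$ from $P$. Then $M_t=\langle\theta,V(x_1\cdots x_t)\rangle$ is a martingale with increments bounded by 2. Each context occurs among the first $h+1$ positions with probability at least $\gamma^h$. In context $z$, the increment has variance at least $\gamma\sum_a\theta_{z,a}^2$. Hence $\mathbb EM_{h+1}^2\ge\gamma^{h+1}$, and
$$\mathbb E|M_{h+1}|\ge\frac{\gamma^{h+1}}{2(h+1)}=:4\rho.$$

Let $\tau$ be the time at which $x_1\cdots x_\tau\in U_{h+1}$. We have $\tau>h+1$ and $\Pr(\tau>1+j(h+1))\le(1-\gamma^{h+1})^j$. Optional stopping gives $\mathbb EM_\tau=0$ and $\mathbb E|M_\tau|\ge4\rho$. Thus $\mathbb E\max(M_\tau,0)\ge2\rho$.

Choose a constant $R>h+1$ such that $\mathbb E[2\tau;\tau>R]\le\rho$ for all $P$. Let $W$ consist of the members of $U_{h+1}$ of length at most $R$. Then some $w\in W$ has $\langle\theta,V(w)\rangle\ge\rho$. Since $\theta$ was arbitrary, the convex hull of these vectors contains the ball of radius $\rho$ about the origin of $\mathcal E$.

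Let $\bar V$ be their average and put $\eta=\rho/(4R)$. The point $-\eta\bar V/(1-\eta)$ lies in that ball. Consequently, there are weights with
$$f_w\ge f_{\min}:=\eta/\sharp W,\qquad\sum_wf_w=1,\qquad\sum_wf_wV(w)=0.$$
These conditions form the linear program.

Now put $\theta_{z,a}=\log(P(a|z)/Q(a|z))$ and $K_z=\sum_aP(a|z)\theta_{z,a}$. The relative entropies $K_z$ lie in $[0,Cd^2]$, and the largest is at least $2d^2$ by Pinsker's inequality. We have
$$\log\alpha_w=\langle\theta,V(w)\rangle+\sum_zn_w(z)K_z.\tag{1}$$
Every context occurs in some member of $W$, because the vectors $V(w)$ span $\mathcal E$. Therefore $cd^2\le\sum_wf_w\log\alpha_w\le Cd^2$. Also $|\log\alpha_w|\le Cd$, so $0\le\alpha_w-1-\log\alpha_w\le Cd^2$. This proves (a) and the first part of (b).

If $d>0$, some row of $\theta$ has entries of both signs, one of absolute value at least $d$. The projection of $\theta$ onto $\mathcal E$ thus has norm at least $d/2$. By the ball property, two of the numbers $\langle\theta,V(w)\rangle$ differ by at least $\rho d$. Equation (1) and $\alpha_w\ge\gamma^R$ give the rest of (b). ∎

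### 3.2 Counting occurrences

We use the standard martingale decomposition of Gordin [10]. Extend $Q\in\mathcal M$ to a two-sided stationary sequence $(x_t)$, and let $\mathcal F_t$ be its past up to time $t$. The last $R$ symbols form a Markov chain whose $R$-step transition probabilities are at least $\gamma^R$. This chain forgets its initial state exponentially fast, uniformly over $\mathcal M$.

For $|w|\le R$, let $I_t(w)$ indicate that an occurrence of $w$ ends at $t$. Put
$$G_t(w)=\sum_{i>t}\left(\frac{\mathbb E[I_i(w)\mid\mathcal F_t]}{Q(w)}-1\right),\qquad
\xi_t(w)=\frac{I_t(w)}{Q(w)}-1+G_t(w)-G_{t-1}(w).\tag{2}$$
Then $G_t(w)$ is a function of the last $R$ symbols, bounded by $C$ and continuous in $Q$. The $\xi_t(w)$ are bounded martingale differences. Define
$$s_Q(w,w')=\mathbb E\big(\xi_t(w)-\xi_t(w')\big)^2.$$
This is a continuous function on the compact set $\mathcal M$.

Call a pair $\{w,w'\}\subseteq W$ *informative* if $Q(w)/Q(w')$ is not constant on $\mathcal M$. We claim that
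$$s_Q(w,w')\ge c\quad\text{for every informative pair and every }Q\in\mathcal M.\tag{3}$$
If $s_Q(w,w')=0$, then $\xi_t(w)=\xi_t(w')$ for all values of the last $R+1$ symbols. Taking expectations of this identity under any $P\in\mathcal M$ gives $P(w)/Q(w)=P(w')/Q(w')$. So the pair is not informative, and (3) follows by compactness.

### 3.3 The hypothesis

Given $P$ and a large integer $\ell$, we build two pieces $u$ and $v$. Let $\Lambda\ge1$ be a constant to be chosen, and put
$$\kappa=\frac{f_{\min}}{6\,\sharp W},\qquad D=\Lambda\sqrt\ell,\qquad N=\lfloor\kappa\sqrt\ell/\Lambda\rfloor,\qquad A_w=(w*)^{\lceil P(w)D\rceil}.$$
A piece of the form $(w*)^q$ is called a *run*. Enumerate the two-element subsets of $W$. For the $i$th subset $\{w,w'\}$, put
$$X_i=(A_wA_wA_{w'})^N,\qquad Y_i=(A_{w'}A_{w'}A_w)^N.$$
Define
$$u=X_1Y_1X_2Y_2\cdots Z,\qquad v=Y_1X_1Y_2X_2\cdots Z.$$
Here $Z$ has one run for each $w\in W$, which brings the total number of copies of $w$ to $\lfloor f_wP(w)\ell\rfloor$. This is possible for large $\ell$, since the preceding part uses at most $3\,\sharp W N(P(w)D+1)\le f_wP(w)\ell/2+O(\sqrt\ell)$ copies. Finally, put
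$$B(P)=6\kappa\sum_{\{w,w'\}}s_P(w,w'),\qquad\beta(P)=\sqrt{B(P)/(2\pi)}.$$

For a concatenation $y$ of runs, let $T_y$ be the least $t$ with $x_1\cdots x_t\in L(*y)$. It is found by matching each block as early as possible. The next lemma is proved in Section 4.

**Lemma 4** *There are positive constants $\Lambda,g,K,\ell_0$ such that the following holds for $\ell\ge\ell_0$. Build $u,v$ from $P\in\mathcal M$. Draw the symbols from $Q\in\mathcal M$, conditioned on any past before time 1, and let $T=\min(T_u,T_v)$.*

(a) *If $d(P,Q)\le\ell^{-1/2}$, then $\mathbb ET\le\ell-(\beta(P)-g)\sqrt\ell$.*

(b) *If $d(P,Q)\ge K\ell^{-1/2}$, then $\mathbb ET\ge\ell-(\beta(P)-5g)\sqrt\ell$.*

(c) *In all cases, $\Pr(|T-\mathbb ET|>\lambda\sqrt\ell)\le Ce^{-c\lambda}$ for $\lambda\ge0$.*

```
Learn(e, ε)
1  /* e is a positive example of length n; C₀ is a large constant. */
2  Compute the empirical transition probabilities of order h in e; (*1)
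3  Project each row onto the distributions with all entries ≥ γ,
       and let P' be the resulting stationary source;
4  r := ⌈C₀ log(1/ε)⌉;
5  Choose an integer ℓ between n/(2r) and 2n/r with
       |ℓ − (β(P') − 3g)√ℓ − n/r| ≤ g√ℓ;
6  Build u and v from P' and ℓ;
7  Return H := { * y₁ y₂ ... y_r : each y_i is u or v };
```
(*1) A context that does not occur receives the uniform row.

Figure 1: Algorithm for learning a union of regular patterns from one example

*Proof of Theorem 2.* The function $\beta$ is bounded, so Line 5 can be carried out when $n/r$ is large enough. It needs $\beta(P')$ only to constant accuracy, which is obtained by truncating the series in (2). There are $2^r\le\varepsilon^{-C}$ patterns, each of length $O(n)$, and the running time is polynomial.

Apply Azuma's inequality to (2). With probability at least $1-\varepsilon$, all strings of length $h+1$ have empirical frequencies within $C\sqrt{\log(1/\varepsilon)/n}$ of their probabilities. These probabilities are bounded below, projection does not increase Euclidean distance, and the stationary law is a Lipschitz function of the transition probabilities on $\mathcal M$. For large $C_0$, it follows that
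$$d(P,P')\le C\sqrt{\log(1/\varepsilon)/n}\le\ell^{-1/2}.$$
Assume that this event occurs.

On a fresh sequence, run $r$ consecutive stages, ending each as soon as $u$ or $v$ has been matched. Let their durations be $T_1,\dots,T_r$. Finishing a stage earlier never delays the next one. Hence the first $n$ symbols belong to $L(H)$ exactly when $\sum_iT_i\le n$.

By the strong Markov property, Lemma 4 applies to every stage, with $P'$ as the source used in the construction. Under $P$, each conditional mean is at most $n/r-g\sqrt\ell$. Under any $Q$ with $d(P,Q)\ge(K+1)\ell^{-1/2}$, each is at least $n/r+g\sqrt\ell$.

By Lemma 4(c), a duration minus its conditional mean, divided by $\sqrt\ell$, has conditional moment generating function at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Chernoff's bound makes the error in either case at most $e^{-cr}$, which is at most $\varepsilon$ for large $C_0$. This gives the stated resolution.

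All the patterns have the same number of constant symbols. This number is at most $n$ because $P[H]>0$. Each inner block has length at least 2, so each pattern has at most $n$ variables. ∎

The accuracy survives refinement to a minimal generalization in the sense of [2].

**Corollary 5** *Let $H$ satisfy the conclusion of Theorem 2, and let $S$ consist of at least $Ckn/\varepsilon$ further independent examples. Then $S\cap L(H)$ has a $k$-mmg $H'\sqsubseteq H$. With probability at least $1-\varepsilon$, every such $H'$ satisfies $P[H']\ge1-2\varepsilon$ and $Q[H']\le Q[H]$ for all $Q$.*

*Proof.* A pattern matching no example can be removed from a cover. Every other pattern has at most $2n+1$ symbols. Thus only $e^{O(kn)}$ hypotheses need be considered, and a minimal one below $H$ exists. A fixed hypothesis that misses more than $\varepsilon$ of $P$-probability inside $L(H)$ covers $S\cap L(H)$ with probability at most $e^{-Ckn}$. A union bound and the inclusion $L(H')\subseteq L(H)$ complete the proof. ∎

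## 4 Analysis of Greedy Matching

In this section, we prove Lemma 4. We first replace the random progress of a match by a fixed schedule, and then compare the schedules of $u$ and $v$. All probabilities refer to $Q$, conditioned on an arbitrary past.

### 4.1 Schedules

Let $y=(w_1*)^{q_1}\cdots(w_J*)^{q_J}$, where $w_j\in W$ and $q_j\ge1$. Put $\mu_j=\sum_{i\le j}q_i/Q(w_i)$ and $\mu=\mu_J$. The *schedule* of $y$ is defined by $y(t)=w_j$ for $\mu_{j-1}<t\le\mu_j$.

**Lemma 6** *If $J=O(\sqrt\ell)$ and $\mu=O(\ell)$, then:*

(a) $\Pr(|T_y-\mu|>\lambda\sqrt\ell)\le Ce^{-c\lambda}$ *for* $\lambda\ge0$;

(b) $\mathbb E\big|T_y-\mu+\sum_{1\le t\le\mu}\xi_t(y(t))\big|\le C(J\sqrt\ell)^{1/2}$.

*Proof.* Let $\tau_j$ be the time at which run $j$ is completed, with $\tau_0=0$. Let $M$ start at 0, with increment $\xi_t(w_j)$ for $\tau_{j-1}<t\le\tau_j$ and increment 0 after $\tau_J$. The block sought at time $t$ is known at time $t-1$. So $M$ is a martingale with bounded increments.

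Since $w_j$ is unbordered, either $q_j$ or $q_j+1$ of its occurrences end in $(\tau_{j-1},\tau_j]$. The extra occurrence, if any, straddles the left endpoint. Summing (2) gives
$$M_{\tau_j}=\mu_j-\tau_j+O(J),\qquad M_t\le\mu_j-t+O(J)\quad(t\le\tau_j).\tag{4}$$

If $\tau_j>\mu_j+\lambda\sqrt\ell$, then $M_t\le-(\lambda-C)\sqrt\ell$ at $t=\lfloor\mu_j+\lambda\sqrt\ell\rfloor$. If $\tau_j<\mu_j-\lambda\sqrt\ell$, then $M_t\ge(\lambda-C)\sqrt\ell$ for some $t\le\mu$. The maximal form of Azuma's inequality yields
$$\Pr(|\tau_j-\mu_j|>\lambda\sqrt\ell)\le Ce^{-c\lambda}$$
for every $j$. This proves (a), and also $\mathbb E|\tau_j-\mu_j|\le C\sqrt\ell$.

The increments of $M$ and of the scheduled sum can differ only at times between $\tau_j$ and $\mu_j$ for some $j$. The expected number of such times is at most $CJ\sqrt\ell$. By orthogonality of martingale differences,
$$\mathbb E\Big(M_{\tau_J}-\sum_{t\le\mu}\xi_t(y(t))\Big)^2\le CJ\sqrt\ell.$$
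Together with (4), this proves (b). ∎

### 4.2 Drifting out of phase

The scheduled length of $A_w$ is
$$t_w=\lceil P(w)D\rceil/Q(w)=D\alpha_w+O(1).$$
For the $i$th pair $\{w,w'\}$, the pieces $X_iY_i$ of $u$ and $Y_iX_i$ of $v$ occupy the same interval of the schedule. Its length is $3N(t_w+t_{w'})$. Let $O_{ww'}$ count the integers $t$ in this interval with $u(t)=v(t)$.

**Lemma 7** *Put $\Delta=|t_w-t_{w'}|$.*

(a) *We always have $O_{ww'}\le6N(6N\Delta+1)$.*

(b) *If $D\ge10$, $t_w,t_{w'}\in[0.99D,1.01D]$ and $N\Delta\ge20D$, then $O_{ww'}\ge ND/90$.*

*Proof.* Each piece has $6N$ runs. Corresponding runs use different blocks, and their endpoints differ by at most $6N\Delta$. Any time counted by $O_{ww'}$ lies between two corresponding endpoints. This proves (a).

For (b), assume by symmetry that $a=t_w>b=t_{w'}$, and measure time from the start of the interval. The piece $X_i$ has period $2a+b$ and seeks $w$ during the first $2a$ units of each period. The piece $Y_i$ has period $a+2b$ and seeks $w$ during the last $a$ units.

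Let $0\le j\le N/2$. Period $j$ of $X_i$ starts while $Y_i$ is at phase $j\Delta\bmod(a+2b)$. If this phase lies in $[2b,2b+a/2]$, both pieces seek $w$ for the next $a/2$ units, which contain at least $D/3$ integers.

As $j$ ranges up to $N/2$, the phase makes at least $N\Delta/(10D)$ full turns. Since $\Delta\le D/50$, each turn visits the stated window at least $D/(3\Delta)$ times. At least $N/30$ values of $j$ therefore contribute, and their contributions are disjoint. ∎

### 4.3 Proof of Lemma 4

Write $d=d(P,Q)$, $B=B(P)$ and $\beta=\beta(P)$. In this proof, constants in $O(\cdot)$ do not depend on $\Lambda$. The notation $o(\cdot)$ refers to $\ell\to\infty$ with $\Lambda$ fixed, uniformly in $P$, $Q$ and the past.

The pieces $u$ and $v$ have $O(\sqrt\ell/\Lambda)$ runs and the same scheduled length
$$\mu=\ell\sum_wf_w\alpha_w+O(1).\tag{5}$$
Lemma 6(a) immediately gives (c).

Put
$$\Xi=\sum_{t\le\mu}\big(\xi_t(u(t))-\xi_t(v(t))\big),\qquad\Gamma=\sum_{t\le\mu}s_Q(u(t),v(t)).$$
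Since $2T=T_u+T_v-|T_u-T_v|$, Lemma 6(b) gives
$$\mathbb ET=\mu-\tfrac12\mathbb E|\Xi|+O(\sqrt{\ell/\Lambda}).$$

We use the martingale central limit theorem [12, Corollary 3.1] in the following form. If the differences of a martingale array are uniformly $o(1)$ and their conditional variances have a sum converging in probability to a constant, then the martingale converges in law to the centered normal distribution with that variance.

Each conditional variance in $\Xi$ is a bounded function of the preceding $R$ symbols. By exponential forgetting, their sum has mean $\Gamma+O(1)$ and variance $O(\ell)$. The theorem thus applies to $\Xi/\sqrt\ell$ along every sequence of instances on which $\ell\to\infty$ and the bounded quantity $\Gamma/\ell$ converges. Second moments are bounded, so first absolute moments also converge. Every sequence with $\ell\to\infty$ has such a subsequence. Hence, uniformly,
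$$\mathbb ET=\mu-\sqrt{\Gamma/(2\pi)}+O(\sqrt{\ell/\Lambda})+o(\sqrt\ell).\tag{6}$$

The common suffix $Z$ contributes nothing to $\Gamma$. Therefore
$$\Gamma=\sum_{\{w,w'\}}s_Q(w,w')\big(3N(t_w+t_{w'})-O_{ww'}\big)+O(1).$$
Use $ND=\kappa\ell+o(\ell)$, Lemma 3(b), and the uniform continuity of $s_Q$. We obtain
$$\Big|\frac\Gamma\ell-B+\frac1\ell\sum_{\{w,w'\}}s_Q(w,w')O_{ww'}\Big|\le\omega(d)+o(1),\tag{7}$$
where $\omega$ is a nondecreasing function, independent of $\Lambda$, that tends to 0 at 0. We distinguish three ranges, using a small constant $d_1>0$.

*Near sources: $d\le\ell^{-1/2}$.* Every pair has $\Delta=O(\Lambda)$, so $O_{ww'}=O(\ell/\Lambda)$ by Lemma 7(a). Thus $\Gamma/\ell\ge B-O(1/\Lambda)-o(1)$. Also $\mu=\ell+O(1)$ by (5) and Lemma 3(a). Equation (6) gives
$$\mathbb ET\le\ell-\beta\sqrt\ell+O(\sqrt{\ell/\Lambda})+o(\sqrt\ell).\tag{8}$$

*Intermediate sources: $K\ell^{-1/2}\le d\le d_1$.* For small $d_1$ and large $\ell$, all the $t_w$ lie in $[0.99D,1.01D]$. By Lemma 3(b), some pair has $|\alpha_w-\alpha_{w'}|\ge cd$. This pair is informative, and
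$$N\Delta\ge cd\ell-O(\sqrt\ell)\ge20D$$
if $K$ is a sufficiently large multiple of $\Lambda$.

By (3) and Lemma 7(b), the sum in (7) is at least $3c_1\ell$, where $c_1>0$ is independent of $d_1$ and $\Lambda$. Decrease $d_1$ so that $\omega(d_1)\le c_1$. Then $\Gamma/\ell\le B-c_1$ for large $\ell$. Since $B$ is bounded, $\sqrt{\Gamma/(2\pi\ell)}\le\beta-6g$ for a constant $g>0$ independent of $\Lambda$. Lemma 3(a) gives $\mu\ge\ell-O(1)$, and so
$$\mathbb ET\ge\ell-(\beta-6g)\sqrt\ell-O(\sqrt{\ell/\Lambda})-o(\sqrt\ell).\tag{9}$$

*Distant sources: $d>d_1$.* By (5), (6) and Lemma 3(a), $\mathbb ET\ge(1+cd_1^2)\ell-O(\sqrt\ell)$. This implies (b) for large $\ell$.

Finally, choose $\Lambda$, and then $\ell_0$, so that the error terms in each of (8) and (9) total at most $g\sqrt\ell$. This proves (a) and (b). ∎

## 5 Results on Smaller Hypothesis Spaces

In this section, we show what is lost when $k$ or $m$ is small, and what a single pattern can still achieve. The lower bounds concern the hypotheses themselves, so they hold for every learning method.

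### 5.1 Waiting times

Let $Q\in\mathcal M$ be i.i.d., and let $p=w_0*\cdots*w_m$ with $m\ge1$. For the inner blocks, let $\tau_j$ be independent waiting times until the first occurrence of $w_j$ ends. Put $T=\sum_j\tau_j$ and $n'=n-|w_0|-|w_m|$. Greedy matching gives
$$Q[p]=Q(w_0)Q(w_m)\Pr(T\le n').\tag{10}$$
The classical autocorrelation formula (see [11]) states that
$$\frac1{\mathbb Ez^{\tau_j}}=1+(1-z)\sum_b\frac{z^{-|b|}}{Q(b)}\qquad(0<|z|\le1),\tag{11}$$
where $b$ ranges over the nonempty prefixes of $w_j$ that are also suffixes, including $w_j$. In particular, $\nu_j:=\mathbb E\tau_j=\sum_b1/Q(b)$, and
$$(1-\gamma)^{-|w_j|}\le\frac1{Q(w_j)}\le\nu_j\le\frac1{\gamma Q(w_j)}.\tag{12}$$
Put $\sigma^2=\sum_j\nu_j^2$.

**Lemma 8** *If $p$ has an inner block, then* (a) $Q[p]\le3n/\sum_j\nu_j$, *and* (b) $\Pr(T=t)\le C/\sigma$ *for every $t$.*

*Proof.* Equation (11) gives $\mathbb Ee^{-\tau_j/n}\le(1+\nu_j/n)^{-1}$. Thus $\Pr(T\le n)\le e\prod_j(1+\nu_j/n)^{-1}$, which proves (a).

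For (b), let $\mathcal Q(Y,\lambda)$ be the largest probability that $Y$ assigns to a closed interval of length $\lambda$. The Kolmogorov–Rogozin inequality [14, Chapter III] states that, for independent $Y_j$ and $0<\lambda_j\le\lambda$,
$$\mathcal Q\Big(\sum_jY_j,\lambda\Big)\le C\lambda\Big(\sum_j\lambda_j^2\big(1-\mathcal Q(Y_j,\lambda_j)\big)\Big)^{-1/2}.$$

Let $\nu_i$ be the largest mean, and put $T'=T-\tau_i$. For $t\ge|w_i|$, we have $\Pr(\tau_i=t)\le Q(w_i)\Pr(\tau_i>t-|w_i|)$. Hence
$$\Pr(T=t)\le Q(w_i)\Pr(0\le t-|w_i|-T'<\tau_i)\le Q(w_i)\,\mathbb E(1+\tau_i/\nu_i)\,\mathcal Q(T',\nu_i)\le\frac C{\nu_i}\mathcal Q(T',\nu_i).$$
If $\nu_i^2\ge\sigma^2/2$, we are done. Otherwise take $\lambda_j=\gamma/(2Q(w_j))$. Then $c\nu_j\le\lambda_j\le\nu_i$ and $\mathcal Q(\tau_j,\lambda_j)\le(\lambda_j+1)Q(w_j)\le1-\gamma/2$. The inequality above gives $\mathcal Q(T',\nu_i)\le C\nu_i/\sigma$. ∎

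### 5.2 Results on the number of patterns

**Theorem 9** (a) *Under the assumptions of Theorem 2, one can compute a single pattern that, with probability at least $1-\varepsilon$, has resolution $C(\log(1/\varepsilon)/n)^{1/4}$ at $P$.*

(b) *Fix $\varepsilon$, an integer $k<1/\varepsilon-1$, and an i.i.d. source $P$ whose symbol probabilities exceed $\gamma$. If a hypothesis with at most $k$ patterns has resolution $\delta$ at $P$, then $\delta=\Omega(n^{-1/4})$, whatever its number of variables.*

*Proof.* For (a), compute $P'$ and $r$ as in Figure 1 and return $*u^r$. Choose $\ell$ with $C_1\sqrt\ell\le n/r-\ell\le2C_1\sqrt\ell$, for a large constant $C_1$. By Lemma 6(a), a stage has conditional mean $\mu+O(\sqrt\ell)$. By (5) and Lemma 3(a), this is at most $n/r-\sqrt\ell$ under $P$. It is at least $n/r+\sqrt\ell$ under every $Q$ with $d(P,Q)\ge C\ell^{-1/4}$. The concentration argument of Theorem 2 now applies.

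Suppose that (b) fails. Then, along a sequence of lengths, there are hypotheses with resolution $\delta=o(n^{-1/4})$. Each contains a pattern $p$ with
$$P[p]\ge\eta:=(1-\varepsilon)/k>\varepsilon.$$
Implied constants in the rest of this proof may depend on $\eta$.

For large $n$, the pattern has a variable, and $|w_0|+|w_m|=O(1)$ by (10). Let $\nu_j$ and $\sigma$ refer to $P$. Lemma 8(a) and (12) give
$$\sum_j\nu_j=O(n),\qquad\max_j|w_j|=O(\log n),\qquad\sum_j|w_j|^4=O(n).$$

Obtain $Q_+$ and $Q_-$ from $P$ by moving probability $\delta$ between two fixed symbols, in opposite directions. For large $n$, both belong to $\mathcal M$ and are at distance $\delta$ from $P$. Each coefficient $1/P(b)$ in (11) changes by a factor $1+O(\zeta)$, where $\zeta=\delta\log n\to0$.

If $\sigma$ is bounded on a subsequence, then $\Pr(T\le n')\to1$ there under all three sources. By (10), $Q_+[p]=P[p]+o(1)>\varepsilon$, a contradiction. So assume that $\sigma\to\infty$.

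First, we compare the means. Taylor's formula and the Cauchy–Schwarz inequality give
$$\mathbb E_{Q_+}T+\mathbb E_{Q_-}T-2\mathbb E_PT=O\Big(\delta^2\sum_j|w_j|^2\nu_j\Big)=O(\delta^2\sqrt n\,\sigma)=o(\sigma).$$
Choose $Q\in\{Q_+,Q_-\}$ with $\mathbb E_QT\le\mathbb E_PT+o(\sigma)$.

Next, we compare the centered distributions. Let $\phi_j(\lambda)$ be the right side of (11) at $z=e^{i\lambda}$. It is the reciprocal of a characteristic function, so $|\phi_j|\ge1$. Fix $t$ and consider $|\lambda|\le|t|/\sigma$. By (12), $|\lambda||w_j|\le1$ for large $n$. Under either source, termwise differentiation gives
$$\phi_j=O(1),\qquad\phi_j'=O(\nu_j),\qquad\phi_j''=O(|w_j|\nu_j)=O(\nu_j^2).$$
Passing from $P$ to $Q$ changes these quantities by $O(\zeta)$, $O(\zeta\nu_j)$ and $O(\zeta\nu_j^2)$, respectively. It therefore changes $(\log\phi_j)''$ by $O(\zeta\nu_j^2)$.

The logarithm of the characteristic function of $\tau_j-\mathbb E\tau_j$ vanishes at 0 together with its first derivative. Integrating twice and summing over $j$, we find that the characteristic functions of $(T-\mathbb ET)/\sigma$ under $P$ and $Q$ have ratio $e^{O(\zeta)}\to1$ at every fixed $t$.

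The same derivative bounds show that these variables have bounded variances. Along a subsequence, they consequently converge to the same law. By Lemma 8(b), that law has no atoms, so the distribution functions converge uniformly. Our choice of $Q$ now yields
$$\Pr\nolimits_Q(T\le n')\ge\Pr\nolimits_P(T\le n')-o(1).$$
By (10), $Q[p]\ge\eta-o(1)>\varepsilon$, a contradiction. ∎

### 5.3 Results on the number of variables

**Theorem 10** *Let $H$ have at most $k$ patterns, each with at most $m$ variables, where $1\le m\le n$. If $P,Q\in\mathcal M$ are i.i.d., $P[H]\ge3/4$ and $Q[H]\le1/4$, then*
$$d(P,Q)\ge\frac c{k\sqrt m\,\log(2kn/m)}.$$
*In particular, for fixed $k$, resolution $O(n^{-1/2})$ at a source as in Theorem 9(b) requires $m=\Omega(n)$.*

*Proof.* Discard every pattern whose inner blocks satisfy $\sum_j(1-\gamma)^{-|w_j|}>24kn$. By Lemma 8(a), each has probability at most $1/(8k)$. The remaining hypothesis, still called $H$, satisfies $P[H]-Q[H]\ge3/8$. Since $\log^2(ey)$ is concave for $y\ge1$, each remaining pattern has
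$$\sum_j|w_j|^2\le Cm\log^2(2kn/m).\tag{13}$$

Call a position of a string in a language *critical* if some change of that symbol takes the string out of the language. We bound the expected number of critical positions for one pattern under any i.i.d. source in $\mathcal M$. Such a position must be covered by the leftmost match. The end blocks contribute at most $q(1-\gamma)^q\le C$, where $q$ is their total length. The same bound handles a pattern without variables.

For an inner block $w_j$, match all earlier blocks as far left as possible and all later blocks as far right as possible. The leftmost match of $w_j$ can contain a critical position only if the intervening window contains $w_j$ but not two disjoint copies of it.

Given the two endpoints of the window, its symbols are i.i.d. Waiting for a block from the right has the same law as waiting for it from the left. Summing over the endpoints, the probability of this event is at most
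$$\Pr(T\le n'<T+\tau_j')\le C\nu_j/\sigma,$$
where $\tau_j'$ is an independent copy of $\tau_j$ and we have used Lemma 8(b). Thus the expected number of critical positions is at most
$$C+C\sum_j|w_j|\nu_j/\sigma\le C\sqrt m\log(2kn/m),$$
by the Cauchy–Schwarz inequality and (13).

A position critical for $L(H)$ is critical for one of its patterns. Interpolate linearly between the symbol probabilities of $P$ and $Q$, and differentiate the acceptance probability one position at a time, as in the Margulis–Russo formula. A position contributes only when membership depends on its symbol. In that case it is critical with conditional probability at least $\gamma$. The derivative is therefore bounded in absolute value by $Cd(P,Q)$ times the expected number of critical positions. Integration gives
$$3/8\le Cd(P,Q)\,k\sqrt m\log(2kn/m).\qquad∎$$

### 5.4 Results on ergodic sources

If no rate is required, the Markov assumption can be removed altogether.

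**Theorem 11** *Fix $t\ge1$. There is a polynomial time algorithm that turns $t+1$ independent strings of length $n$ from a source $P$ into one regular pattern $p$, with the following property. If $P$ is stationary and ergodic and gives every finite string positive probability, then $\mathbb E\,P[p]\ge t/(t+1)$, and $\mathbb E\,Q[p]\to0$ as $n\to\infty$ for every stationary ergodic $Q\ne P$.*

*Proof.* Let $F(w)$ be the number of occurrences of $w$ in the first example, divided by $n$. List the pairs $(j,w)$ with $j\ge1$ and $w\in U_j$ in a fixed order of nondecreasing $|w|$. After an initial $*$, concatenate the runs
$$(w*)^{\lfloor2^{-j}F(w)^2n\rfloor}.$$
Only substrings of the example contribute, so this takes polynomial time. Let $p$ be the longest initial part, ending in $*$, that matches the other $t$ examples.

A fresh positive string fails only if it matches strictly fewer blocks than each of these $t$ examples. By symmetry, this has probability at most $1/(t+1)$.

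Fix $i$. The blocks are unbordered. By the ergodic theorem, the time needed under $Q$ to match the first $i$ runs, divided by $n$, therefore converges in probability to the $i$th partial sum of
$$\Phi(Q)=\sum_{(j,w)}2^{-j}\frac{P(w)^2}{Q(w)},$$
where a term with $Q(w)=0$ is infinite.

Under $P$, almost every sequence has exactly one prefix in $U_j$. Hence $\Phi(P)=1$, and every finite partial sum is below 1. For each fixed $i$, the pattern $p$ thus retains the first $i$ runs with probability tending to 1.

For any $Q$, we have $\sum_{w\in U_j}Q(w)\le1$. The Cauchy–Schwarz inequality gives $\sum_{w\in U_j}P(w)^2/Q(w)\ge1$, with equality only if $P$ and $Q$ agree on $U_j$. In that case they agree on all strings of length $j$. So $Q\ne P$ implies $\Phi(Q)>1$, and some finite partial sum exceeds 1. With probability tending to 1, a string of length $n$ from $Q$ fails to complete the corresponding runs. ∎

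## 6 Conclusion

This paper has shown that a union of regular patterns, learned from one positive example, discriminates the Markov sources in $\mathcal M$ as finely as any classifier, up to a constant factor. In this model, the results also settle the scale of the two parameters considered in [2]. For a fixed error $\varepsilon$, the optimal resolution is attained with $k=\mathrm{poly}(1/\varepsilon)$ and $m\le n$. It requires $k\ge1/\varepsilon-1$ and, for bounded $k$, $m=\Omega(n)$.

Our constants are large, and we have not shown that the greedy heuristics of [2] find hypotheses of this quality by themselves. Finding the smallest power of $1/\varepsilon$ that suffices for $k$ remains open.
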